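\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fb}{f^{\mathrm{bern}}_{N,R}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Binary Linearization Complexity via Rational Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Walter proved that almost every function $f : \{0,1\}^n \to \R$ needs $2^n-n-1$ Boolean functions in any linearization.
  We give a three-sentence proof of a stronger statement: the bound holds for every $f$ whose values are linearly independent over $\Q$.
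  This yields explicit functions of maximum complexity, and the argument extends to sparse polynomials.
  We also correct Walter's characterization by partial sum sets, and we replace his polynomial bound for the low autocorrelation problem by a logarithmic one, which has a simpler proof and the optimal order of growth.
\end{abstract}

\section{Introduction}

A standard way to minimize a \emph{pseudo-Boolean function} $f : \{0,1\}^n \to \R$ is to make it affine with the help of auxiliary binary variables and to solve the resulting integer program.
Walter~\cite{Walter} introduced the following measure of how many such variables are needed.
A \emph{linearization} of $f$ of \emph{size} $k$ is an identity
\begin{equation}
  f(x) = \beta + \sum_{j=1}^n a_j x_j + \sum_{i=1}^k b_i g_i(x) \qquad \text{for all } x \in \{0,1\}^n \label{eq_lin}
\end{equation}
with real weights $\beta$, $a_j$ and $b_i$.
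For a family $\G$ of functions, the \emph{linearization complexity} $\lc_\G(f)$ is the least size attainable with $g_1,\dotsc,g_k \in \G$, or $\infty$ if no such linearization exists.
We write $\B$ for the family of Boolean, that is, $\{0,1\}$-valued functions, and $\M \subseteq \B$ for the family of monomials $x^I = \prod_{j \in I} x_j$.

The main theorem of~\cite{Walter}, Theorem~6 there, states that for $\M \subseteq \G \subseteq \B$ the functions with $\lc_\G(f) < 2^n-n-1$ form a Lebesgue null set in $\R^{2^n}$.
The only earlier proof that we know is the original one, which is similar to an argument of Anthony, Boros, Crama and Gruber for quadratizations~\cite{ABCG}.
It sets up a linear system with an unknown for every admissible Boolean function, translates between linearizations and sparse solutions of that system, and takes the union of the spans of all small sets of columns.

That proof is already short, but all three steps can be dropped.
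We transpose the point of view and read~\eqref{eq_lin} in the $\Q$-vector space $\R$, so that the \emph{weights} are the vectors and the numbers $x_j$ and $g_i(x)$ are the scalars.
It is then irrelevant which functions $g_i$ were chosen, and there is no need to range over the choices.
Both proofs rest on a dimension count and on the fact that hyperplanes are null sets.
Ours also gives a criterion for an individual function that does not mention $\G$.

The underlying ideas have precedents.
Arithmetic independence of coefficients is a classical source of lower bounds in algebraic complexity; see Strassen~\cite{Strassen} and Shoup and Smolensky~\cite{SS}.
Writing given numbers as subset sums of few numbers was studied by Moulton~\cite{Moulton}, Develin~\cite{Develin} and recently Grozev~\cite{Grozev}.
Closest in spirit is the work of Lovitz and Steffan~\cite{LS}, who bound the stabilizer rank of a vector by viewing its coordinates as subset sums; they exploit rapid growth where we exploit rational independence.
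Our contribution is to apply this viewpoint to the lower bound for linearizations.

\paragraph{Example.}
As observed in~\cite{Walter}, the non-affine function
\begin{equation}
  h(x) = x_1x_2 + x_1x_3 + x_2x_3 - x_1x_2x_3 = x_1+x_2+x_3-1 + \prod_{j=1}^3 (1-x_j) \label{eq_example}
\end{equation}
has $\lc_\B(h) = 1$.
Such a saving requires a rational relation among the coefficients.
If the four coefficients are replaced by $\log 2$, $\log 3$, $\log 5$ and $\log 7$, then unique prime factorization excludes every such relation, and the complexity becomes $4$ by Proposition~\ref{thm_sparse}.

\paragraph{Outline.}
Section~\ref{sec_basic} opens with the proof of the main theorem, which depends on nothing else in the paper.
After deriving the consequences for random polynomials, we turn to the two other theorems of~\cite{Walter}: the one on arbitrary Boolean functions at the end of Section~\ref{sec_basic}, and the one on low autocorrelation sequences in Section~\ref{sec_labs}.
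Section~\ref{sec_open} poses two questions.

\section{Basic results}
\label{sec_basic}

\paragraph{Linearization complexity.}
The following theorem contains \cite[Theorem~6]{Walter}, because Boolean functions are rational-valued.

\begin{theorem}
  \label{thm_main}
  Let $\G$ be any family of rational-valued functions.
  If $f : \{0,1\}^n \to \R$ satisfies $\lc_\G(f) < 2^n-n-1$, then the $2^n$ numbers $f(x)$ are linearly dependent over $\Q$.
  In particular, these functions $f$ form a null set.
\end{theorem}

\begin{proof}
  A linearization~\eqref{eq_lin} of size $k < 2^n-n-1$ expresses the $2^n$ numbers $f(x)$ as rational combinations of its $1+n+k < 2^n$ weights.
  Hence $\sum_x q_x f(x) = 0$ for some nonzero $q \in \Q^{2^n}$.
  Each of the countably many such vectors $q$ defines a hyperplane in $\R^{2^n}$, and a countable union of hyperplanes is a null set.
\end{proof}

For an explicit instance, assign distinct primes $p_x$ to the points $x \in \{0,1\}^n$ and let $f(x) = \log p_x$.
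By unique factorization these values are independent over $\Q$, and so $\lc_\B(f) \geq 2^n-n-1$.

\paragraph{Random polynomials.}
The same argument works with coefficients in place of values.
We recall the classical multilinear representation (see~\cite{BH}).
Let $\chi(I)$ be the characteristic vector of $I \subseteq \{1,\dotsc,n\}$.
The identity $f = \sum_I c_I x^I$ means that $f(\chi(I)) = \sum_{J \subseteq I} c_J$ for all $I$.
By inclusion--exclusion, its unique solution is
\begin{equation}
  c_I(f) = \sum_{J \subseteq I} (-1)^{|I \setminus J|} f(\chi(J)). \label{eq_coefficients}
\end{equation}

\begin{proposition}
  \label{thm_sparse}
  Let $\M \subseteq \G \subseteq \B$, let $H$ be a collection of subsets of $\{1,\dotsc,n\}$ of size at least $2$, and let $f = \ell + \sum_{I \in H} c_I x^I$ with $\ell$ affine.
  Then
  \[
    \dim_\Q \operatorname{span}_\Q \{ c_I : I \in H \} \leq \lc_\G(f) \leq |H|.
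  \]
\end{proposition}

\begin{proof}
  The given expression for $f$ is a linearization of size $|H|$.
  In any linearization~\eqref{eq_lin} with Boolean $g_i$, comparing coefficients gives $c_I = \sum_{i=1}^k c_I(g_i)\, b_i$ for $I \in H$.
  The numbers $c_I(g_i)$ are integers by~\eqref{eq_coefficients}, so all these $c_I$ lie in the $\Q$-span of $b_1,\dotsc,b_k$.
\end{proof}

There are $2^n-n-1$ subsets of size at least $2$, so for these families the threshold in Theorem~\ref{thm_main} is the largest possible complexity.
Taking all of these subsets as $H$ in the next statement gives \cite[Corollary~7]{Walter}.

\begin{corollary}
  In the setting of Proposition~\ref{thm_sparse}, let $(c_I)_{I \in H}$ be a random vector with an absolutely continuous distribution.
  Then $\lc_\G(f) = |H|$ almost surely.
\end{corollary}

\begin{proof}
  The vector almost surely avoids the countably many rational hyperplanes in $\R^H$, in which case the two bounds coincide.
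\end{proof}

\paragraph{Arbitrary functions.}
For a pseudo-Boolean function $u$, let $\rk(u)$ be the least $k$ for which there is a vector $b \in \R^k$ such that every value of $u$ is a partial sum $\sum_{i \in I} b_i$ with $I \subseteq \{1,\dotsc,k\}$.
Let $\widetilde{f}$ arise from $f$ by subtracting the affine function that agrees with $f$ at the origin and at the unit vectors.
Theorem~8 of~\cite{Walter} asserts that $\lc_\B(f) = \rk(\widetilde{f})$.

Only the inequality ``$\leq$'' holds in general.
The function in~\eqref{eq_example} satisfies $\widetilde{h} = h$ and takes the values $0$, $1$ and $2$, so $\rk(\widetilde{h}) = 2$, whereas $\lc_\B(h) = 1$.
The argument for ``$\geq$'' in~\cite{Walter} treats $\widetilde{g}$ as Boolean whenever $g$ is, which fails for $g = \prod_{j=1}^3 (1-x_j)$.
To repair the statement, the affine function has to be left free.

\begin{proposition}
  Every $f : \{0,1\}^n \to \R$ satisfies $\lc_\B(f) = \min \{ \rk(f-\ell) : \ell \text{ affine} \}$.
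\end{proposition}

\begin{proof}
  Choosing Boolean functions $g_1,\dotsc,g_k$ is the same as choosing a set $I_x = \{ i : g_i(x) = 1 \}$ for each $x$.
  In these terms, \eqref{eq_lin} says that $f(x) - \ell(x) = \sum_{i \in I_x} b_i$ for all $x$, where $\ell(x) = \beta + \sum_j a_j x_j$.
\end{proof}

\section{Application to Low Autocorrelation Binary Sequences}
\label{sec_labs}

Let $1 \leq R \leq N$, and write $W = N-R+1$ and $s_j = 2x_j-1$ for $x \in \{0,1\}^N$.
The low autocorrelation problem with interaction range $R$ asks for the minimum of
\[
  \fb(x) = \sum_{i=0}^{W-1} \sum_{d=1}^{R-1} S_{i,d}^2, \qquad \text{where } S_{i,d} = \sum_{j=i+1}^{i+R-d} s_j s_{j+d}.
\]
By listing the possible values of each square, Walter shows that $\lc_\B(\fb) \leq WR^2$ \cite[Theorem~10]{Walter}.
It is simpler to write the whole sum in base two.
This is a standard device, which is used for quadratizations in~\cite{BCR}.

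\begin{theorem}
  \label{thm_labs}
  For $1 \leq R \leq N$ we have $\lc_\B(\fb) \leq \lceil \log_2 (WR^3) \rceil \leq WR^2$.
\end{theorem}

\begin{proof}
  Since $|S_{i,d}| < R$, the value $\fb(x)$ is an integer in $[0, WR^3)$.
  Its $\lceil \log_2 (WR^3) \rceil$ binary digits are Boolean functions of $x$, and with the weights $1,2,4,\dotsc$ they form a linearization.
  The second inequality follows from $\log_2(WR^3) \leq (W-1) + 3(R-1) \leq W-1+R^2 \leq WR^2$.
\end{proof}

This bound concerns the number of variables only.
We make no claim that it leads to an integer program as useful as those in~\cite{Walter}.

\paragraph{A matching lower bound.}
For $R \leq 2$ the function $\fb$ is constant.
In all other cases, Theorem~\ref{thm_labs} and the next result show that its complexity is $\Theta(\log N)$, uniformly in $R$.

\begin{proposition}
  For $3 \leq R \leq N$ we have $\lc_\B(\fb) \geq \log_3 (N/72)$.
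\end{proposition}

\begin{proof}
  Write $f = \fb$, let $\mathbf{1}$ be the all-ones vector, and consider a linearization~\eqref{eq_lin} with Boolean $g_i$.
  Since $f(\mathbf{1}-x) = f(x)$, we have
  \[
    2f(x) = 2\beta + \sum_{j=1}^N a_j + \sum_{i=1}^k b_i \big( g_i(x) + g_i(\mathbf{1}-x) \big).
  \]
  Thus $f$ takes at most $3^k$ values, and it suffices to show that it takes at least $N/72$.

  The sum $S_{i,d}$ has $m = R-d$ terms, so its square equals $m^2$ at $x = \mathbf{1}$.
  The average of its square over the cube is $m$, because for $j < j'$ the factor $s_j$ occurs exactly once in $s_j s_{j+d} s_{j'} s_{j'+d}$.
  Therefore
  \[
    \max f - \min f \geq W \sum_{m=1}^{R-1} (m^2-m) = \tfrac{1}{3} W R(R-1)(R-2).
  \]
  Flipping one coordinate changes at most two terms of $S_{i,d}$.
  It therefore changes $S_{i,d}$ by at most $4$ and $S_{i,d}^2$ by at most $8m$.
  At most $\min(R,W)$ indices $i$ are affected, so $f$ changes by at most $\Delta = 4R(R-1)\min(R,W)$.
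  As the cube is connected, consecutive elements of the range of $f$ differ by at most $\Delta$.
  The number of values is hence at least
  \[
    \frac{\max f - \min f}{\Delta} \geq \frac{R-2}{R} \cdot \frac{\max(R,W)}{12} \geq \frac{N}{72},
  \]
  where the last step uses $R \geq 3$ and $R+W = N+1$.
\end{proof}

\section{Open Problems}
\label{sec_open}

\paragraph{Integer values.}
Rational independence gives no useful bound for integer-valued functions.
If all values of $f$ lie in $\{0,\dotsc,M-1\}$, then binary expansion gives $\lc_\B(f) \leq \lceil \log_2 M \rceil$.
What is the least $M$ for which some such function attains the complexity $2^n-n-1$?

\paragraph{Sharp constants.}
For $R = N$, the results of Section~\ref{sec_labs} place the complexity between $\log_3 N - O(1)$ and $3\log_2 N + 1$.
Does its ratio to $\log_2 N$ converge, and if so, to which limit?

\begin{thebibliography}{10}

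\bibitem{ABCG}
M.~Anthony, E.~Boros, Y.~Crama, and A.~Gruber.
Quadratic reformulations of nonlinear binary optimization problems.
\emph{Mathematical Programming}, 162:115--144, 2017.

\bibitem{BCR}
E.~Boros, Y.~Crama, and E.~Rodr\'iguez-Heck.
Compact quadratizations for pseudo-Boolean functions.
\emph{Journal of Combinatorial Optimization}, 39:687--707, 2020.

\bibitem{BH}
E.~Boros and P.~L. Hammer.
Pseudo-Boolean optimization.
\emph{Discrete Applied Mathematics}, 123:155--225, 2002.

\bibitem{Develin}
M.~Develin.
On optimal subset representations of integer sets.
\emph{Journal of Number Theory}, 89:212--221, 2001.

\bibitem{Grozev}
D.~Grozev.
Ordered linear dependence and subset-sum rank.
arXiv:2612.10695, 2026.

\bibitem{LS}
B.~Lovitz and V.~Steffan.
New techniques for bounding stabilizer rank.
\emph{Quantum}, 6:692, 2022.

\bibitem{Moulton}
D.~P. Moulton.
Representing powers of numbers as subset sums of small sets.
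\emph{Journal of Number Theory}, 89:193--211, 2001.

\bibitem{SS}
V.~Shoup and R.~Smolensky.
Lower bounds for polynomial evaluation and interpolation problems.
\emph{Computational Complexity}, 6:301--311, 1996/97.

\bibitem{Strassen}
V.~Strassen.
Polynomials with rational coefficients which are hard to compute.
\emph{SIAM Journal on Computing}, 3:128--149, 1974.

\bibitem{Walter}
M.~Walter.
The binary linearization complexity of pseudo-Boolean functions.
\emph{Open Journal of Mathematical Optimization}, 5, article no.~6, 2024.
Statements are cited from arXiv:2301.06207, version of August 2024.

\end{thebibliography}

\end{document}
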